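# Tempered Generators and the Tails of Their Gradients: How Many Points to Interpolate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative adversarial network (GAN) is hard to train on a multimodal target. A recent proposal tempers the target by convex interpolation of two samples in order to reduce the variance of gradients. This work determines what such tempering can achieve for the gradient passed back through the generator, over all architectures and for every number $k$ of interpolated samples. We find that $k$ is the best attainable tail index of this gradient. In the worst case over bounded targets, the least $L^q$ norm compatible with error $\epsilon$ is $\epsilon^{-(1/k-1/q)_+}$, up to factors polynomial in $k$, the dimension, and $\log(1/\epsilon)$. For $N$ separated modes of equal weight, the least second moment is $1/\epsilon$ without tempering, $\min\{N,\log(1/\epsilon)\}$ with two points, and constant with three, each within a factor of $\log N$. The upper bounds come from explicit generators, one of which reproduces the tempered law exactly. The lower bounds are not caused by bottlenecks, since two points already give every bounded distribution a Poincaré inequality. They follow from a dimension-free waist inequality for moments of gradients.

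## 1 Introduction

A GAN (Goodfellow et al., 2014) trains a generator $G:\mathbb R^{d_Z}\to\mathbb R^{d_X}$ against a critic $D$ so that $G(Z)$, for a reference variable $Z$, has the law $p_X$ of the data. The generator is updated by minibatch averages of derivatives of $D(G(Z))$. The moments of these derivatives therefore determine how noisy its updates are.

Multimodality forces the derivatives to be large. An et al. (2020) observed that transport maps onto a non-convex support can be discontinuous. Tanielian et al. (2020), Salmona et al. (2022), and Issenhuth et al. (2023) used Gaussian isoperimetry to show that an accurate generator of separated modes needs a large Lipschitz constant. Tam et al. (2026) used Poincaré-type inequalities to bound gradients of a generator from below by moments of the target. On the optimization side, Khrulkov et al. (2021) showed that the Poincaré constant of the target governs the local speed of training.

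Sohn and Song (2024) proposed to temper $p_X$ by training on $\alpha X_1+(1-\alpha)X_2$, an interpolation also used by Mixup (Zhang et al., 2018). They argued that the resulting bridges between modes reduce the variance of gradients and ease the discontinuity of the generator. Their theoretical support consists mainly of bounds on the critic's gradient, a linear critic, and a two-component example. They also suggested interpolating more samples. It has remained open whether interpolation stabilizes gradients for general targets, by how much, and how many samples it takes.

While the existing lower bounds detect gaps in the support or large moments of the target, this work shows that a further obstruction survives once the gaps are bridged. With $k$ interpolated samples, the steep part of a generator can be confined to a neighborhood of a latent set of codimension $k$, and in general to nothing smaller. The gradient then has a tail of order $t^{-k}$. We prove matching bounds for every integer moment $q\ge2$, including the logarithm at $q=k$. The isoperimetric bounds above concern the case $k=1$, $q=\infty$. For the variance, the two-point scheme is exactly critical, and three points remove all dependence on the accuracy.

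Section 2 defines the gradient moments and the targets. Section 3 introduces $k$-point tempering and shows that two points remove every bottleneck. Section 4 states the main theorem, the two results behind it, and its extension to arbitrary targets. Section 5 discusses its scope. All proofs appear in the Supplementary Material (SM).

## 2 Gradient Mechanism of the Generator

### 2.1 Back-propagated gradients

Let $Z$ be standard Gaussian in $\mathbb R^{d_Z}$, where $d_Z$ is arbitrary. A *generator* is any Lipschitz map $G:\mathbb R^{d_Z}\to\mathbb R^{d_X}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Y\|_q=(\mathbf E\|Y\|^q)^{1/q}$, and $\mathbf E[Y;A]=\mathbf E[Y1_A]$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** The $q$th gradient norm of $G$ is
$$M_q(G)=\sup\big\{\|\nabla(D\circ G)(Z)\|_q:\ D\text{ is 1-Lipschitz}\big\}.$$

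Clearly $M_q(G)\le\|\nabla G(Z)\|_q$. To relate $M_2$ to training, suppose the first layer of $G$ is $z\mapsto V_1z+v_0$. The back-propagated gradients satisfy $\nabla_z(D\circ G)=V_1^\top\nabla_{v_0}(D\circ G)$. Gaussian integration by parts gives $\|\mathbf E\nabla(D\circ G)(Z)\|\le\sup|D|$. Hence, for a minibatch of size $n_b$,
$$\operatorname{tr}\operatorname{Cov}\Big(\frac1{n_b}\sum_{j=1}^{n_b}\nabla_{v_0}D(G(Z_j))\Big)\ \ge\ \frac{\|\nabla(D\circ G)(Z)\|_2^2-\sup D^2}{n_b\|V_1\|^2}.\tag{1}$$
The critics in our lower bounds are bounded by the constant $R$ in (A1) below. By (1), those bounds therefore apply to the variance of the parameter gradient of any network with a bounded first layer.

### 2.2 Multimodal targets

For an integer $k\ge1$, we use the following assumptions.

- **(A1) Bounded support:** the support of $p_X$ has diameter at most $R$.
- **(A2) Regular modes:** $p_X=\sum_{i=1}^N\pi_ip_i$ with $0<\pi_i\le1/3$, where $p_i$ is the image of a standard Gaussian under an $R$-Lipschitz map $G_i$.
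- **(A3) Separated modes:** each $p_i$ is supported within distance $\Delta=R/(25k)$ of a point $x_i$. Moreover, $\|\sum_iw_ix_i\|\ge(R/5)\max_i|w_i|$ whenever $\sum_iw_i=0$ and $w$ has at most $2k$ nonzero entries.

We write $\pi_{\max}$ and $\pi_{\min}$ for the extreme weights and put $\Lambda=\log(1/\pi_{\min})>1$.

Every empirical distribution of at least three observations satisfies (A1-2). Assumption (A3) is needed only for lower bounds. It holds for $x_i=(R/2)e_i$, and it describes the typical position of points in high dimension. Indeed, if $d_X\ge Ck\log N$, a normalized Gaussian matrix $A$ satisfies, with high probability,
$$\tfrac12\|w\|\le\|Aw\|\le\tfrac32\|w\|\quad\text{for all $w\in\mathbb R^N$ with at most $2k$ nonzero entries}\tag{2}$$
(Baraniuk et al., 2008). The centers $x_i=0.4R\,Ae_i$ then meet (A1) and (A3).

## 3 Tempered Distributions via $k$-Point Interpolation

### 3.1 Interpolation among $k$ data points

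Let $\Sigma_k\subset\mathbb R^k$ be the probability simplex and $\Pi$ the Euclidean projection onto it, also known as sparsemax (Martins and Astudillo, 2016).

**Definition 2.** Fix $0\le r<1$. Let $U$ be uniform on $\Sigma_k$ and $X_1,\dots,X_k\sim p_X$, all independent. The $k$-point tempered variable is
$$Q_k=\sum_{j=1}^k\alpha_jX_j,\qquad \alpha=\Pi\Big(\frac U{1-r}\Big).$$

Thus $Q_1\sim p_X$. For $k=2$, the weight $\alpha_1$ is $(U_1-r/2)/(1-r)$ clipped to $[0,1]$. By symmetry, $Q_2$ has exactly the law used by Sohn and Song (2024), whose weight follows $r\delta_1+(1-r)\mathrm{Unif}(0,1)$.

The vector $\alpha$ is a vertex when the two largest entries of $U$ differ by at least $1-r$. This difference is $\mathrm{Beta}(1,k-1)$, so a fraction $r^{k-1}$ of the tempered samples are pure draws from $p_X$.

We measure the error of a generator by
$$\operatorname{err}_k(G)=\inf\mathbf E\min\{1,\|G(Z)-Q_k\|/R\},$$
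where the infimum is over couplings. This error is at most the total variation $d_{\rm TV}$, and at most $d_{W_1}/R$, where $d_{W_1}$ is the 1-Wasserstein distance.

### 3.2 Removal of bottlenecks

**Proposition 1.** Under (A1) alone, every $C^1$ critic satisfies
$$\operatorname{Var}D(Q_2)\le3\,\mathbf E\int_0^1\big[\nabla D(tX_1+(1-t)X_2)\cdot(X_1-X_2)\big]^2dt\le\frac{3R^2}{1-r}\,\mathbf E\|\nabla D(Q_2)\|^2 .$$

The proof is a canonical-path argument in the manner of Diaconis and Stroock (1991). The middle term is an unweighted form of the coherency penalty of Sohn and Song (2024). The outer inequality bounds the Poincaré constant of the tempered law regardless of the dimension and of the number, weights, and widths of the modes. In particular, the growth of gradients found below for $k=2$ cannot be explained by that constant.

## 4 Moments of Gradients under Tempering

### 4.1 The moment law

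Our object of study is
$$M^*_{k,q}(\epsilon)=\inf\{M_q(G):\operatorname{err}_k(G)\le\epsilon\},$$
where the infimum runs over all generators and all latent dimensions. Define
$$\gamma_{k,q}(\epsilon)=\begin{cases}1,&q<k,\\ \log^{1/k}(e/\epsilon),&q=k,\\ \epsilon^{-(1/k-1/q)},&q>k.\end{cases}$$
If $q\ge k\ge2$, put
$$\Gamma=\min\Big\{\gamma_{k,q}(\epsilon),\ \pi_{\max}^{-(\frac1{k-1}-\frac1q)}\Big\}.$$
Otherwise put $\Gamma=\gamma_{k,q}(\epsilon)$.

**Theorem 1.** Under (A1-3), for all $k\ge1$, $q\in\{2,3,\dots,\infty\}$, and $0<\epsilon\le1$,
$$\frac{c}{k^5}\,\Gamma\ \le\ 1+\frac{M^*_{k,q}(\epsilon)}R\ \le\ \frac{Ck\sqrt\Lambda}{1-r}\,\Gamma .$$
The same bounds hold with $\|\nabla G(Z)\|_q$ in place of $M_q(G)$, and with $d_{\rm TV}$ or $d_{W_1}/R$ in place of $\operatorname{err}_k$.

The case $q=2$ answers the question about variance.

**Corollary 1.** Suppose (A1-3) hold, $\pi_i=1/N$, and $0<\epsilon\le1/N$. Up to constants depending only on $k$ and $r$, the quantity $1+M^*_{k,2}(\epsilon)^2/R^2$ obeys the following bounds.

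| Interpolated points | Lower bound | Upper bound |
|---|---|---|
| $k=1$ (no tempering) | $1/\epsilon$ | $(1/\epsilon)\log N$ |
| $k=2$ | $\min\{N,\log(1/\epsilon)\}$ | $\min\{N,\log(1/\epsilon)\}\log N$ |
| $k\ge3$ | $\log N$ | $\log N$ |

Two points thus improve the dependence on $\epsilon$ exponentially. At very high accuracy their cost is still linear in the number of modes, and a third point makes it logarithmic.

**Remark 1.** The gain requires the generator to choose the interpolation weights itself. Sohn and Song (2024) supply the weight as an input, and the slice $G(\cdot,1)$ must fit $p_X$. Theorem 1 with $k=1$ applies to that slice, so its second moment grows at least like $1/\epsilon$ whatever the other slices do.

### 4.2 Generators with stabilized gradients

**Theorem 2.** Assume (A1-2), and let $B=CkR\sqrt\Lambda/(1-r)$.

(i) For $0<\epsilon\le1$, there is a generator with values in the convex hull of the support such that $d_{\rm TV}(p_{G(Z)},p_{Q_k})\le\epsilon$ and
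$$\|\nabla G\|\le B\epsilon^{-1/k},\qquad P(\|\nabla G(Z)\|>Bt)\le t^{-k}\quad(t\ge1).$$

(ii) For $k\ge2$, there is a generator such that $G(Z)\overset d=Q_k$ and
$$\|\nabla G\|\le B\pi_{\max}^{-1/(k-1)},\qquad P(\|\nabla G(Z)\|>Bt)\le t^{-(k-1)}\quad(t\ge1).$$

The generator selects $k$ modes by $k$ independent argmax operations and weights each mode by its calibrated winning margin. A mode has weight zero at the moment its selection changes. The map is therefore singular only where all $k$ margins vanish, which is a set of codimension $k$.

Issenhuth et al. (2023) also blend modes near the walls of a simplicial partition. The additional point here is that calibrated margins are independent exponentials, so the blend has precisely the tempered law.

**Remark 2.** Both generators compute $\alpha$. Keeping the outputs for which $\alpha$ is a vertex, and in (i) also discarding a known event of probability at most $\epsilon$, gives exact samples from $p_X$. SM A shows that $O(k\log N)$ latent coordinates suffice for the selection, at the cost of a factor $\log N$ in $B$.

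### 4.3 The obstruction that remains

For nonnegative numbers $\phi_1,\dots,\phi_N$, let $\phi_{(j)}$ be the $j$th largest, with $\phi_{(j)}=0$ for $j>N$.

**Theorem 3.** Let $k\ge1$, and let $\phi_1,\dots,\phi_N:\mathbb R^{d_Z}\to[0,\infty)$ be Lipschitz. Put $J=1+\max_i\|\nabla\phi_i\|$ and $\Theta=Ck^{5/2}$. With all functions evaluated at $Z$,
$$1\le\max_i\mathbf E\big[(\Theta J)^{k-1};\ \phi_i\ge\tfrac14\big]+\mathbf E\big[(\Theta J)^k;\ \phi_{(1)}-\phi_{(k+1)}\le\tfrac12\big].\tag{3}$$

In our application, $\phi_i$ measures how much of mode $i$ the output contains. The first term then represents concentration on one mode, and the second represents samples off the support. An accurate generator makes both events rare, so its gradient must be large on one of them.

For $k=1$, (3) is a form of Cheeger's inequality. For larger $k$ it is a relative of the waist inequality of Gromov (2003). The proof follows the filling method of Gromov (2010), in the form used for colorings of the cube by Karasev (2013). See also Matdinov (2013) and Akopyan et al. (2019). The constants in these results on covers of the cube depend on the dimension.

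We avoid that dependence by filling on random Gaussian simplices. This combines the random cone of Linial and Meshulam (2006) and Gromov (2010) with the Gaussian rotation of Maurey and Pisier (Pisier, 1986). The weights $J^{k-1}$ and $J^k$ in (3) are what give access to finite moments, which a lower bound on the Lipschitz constant does not control.

The logarithm at $q=k$ parallels the energy of a vortex (Bethuel et al., 1994). We obtain it by applying (3) at every scale and summing with a maximal function, as in Nguyen (2006).

### 4.4 Arbitrary targets

**Corollary 2.** Let $0<\epsilon\le1/3$. For every $p_X$ satisfying (A1), there is a generator with $d_{W_1}(p_{G(Z)},p_{Q_k})\le\epsilon R$ and, for all $q\in\{2,3,\dots,\infty\}$,
$$\|\nabla G(Z)\|_q\le\frac{CkR\sqrt{d_X\log(1/\epsilon)}}{1-r}\,\gamma_{k,q}(\epsilon).$$
Conversely, if $d_X\ge Ck\log(1/\epsilon)$, there is a $p_X$ satisfying (A1) for which every generator of this accuracy has $1+M_q(G)/R\ge ck^{-5}\gamma_{k,q}(\epsilon)$.

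With Gumbel reference variables, the square root in the upper bound disappears (SM A). Three-point tempering then allows every bounded distribution, in any dimension and to any accuracy, a generator with $\mathbf E\|\nabla G\|^2\le CR^2/(1-r)^2$.

## 5 Discussion

The results support the view that convex interpolation stabilizes gradients, and they quantify it: each additional point buys one more moment. They suggest two changes to tempered training, namely interpolating at least three samples and letting the generator produce the weights.

The lower bounds hold for whatever generator training returns. The upper bounds show that good generators exist, and we do not prove that gradient descent-ascent finds them. They control derivatives in the latent input, and hence in the shifts that select the modes. They do not control every parameter of an arbitrary network representing the same map. Finally, a factor $\sqrt\Lambda$ separates the two sides of Theorem 1. The last row of Corollary 1 shows that it cannot be dropped from the upper bound, but we have not determined the exact logarithmic factor for $q\ge k$.

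---

# Supplementary Material (SM)

## A Additional Discussion

The proof of Theorem 2 uses the selecting coordinates only through Lemma 1 in SM B.2. Two variants of that lemma are useful.

**Gumbel reference variables.** With independent standard Gumbel coordinates and shifts $\lambda_i=\log\pi_i$, the function $F_i$ in Lemma 1 is $\pi_i/(\pi_i+(1-\pi_i)e^t)$. Its logarithmic derivative is at most 1 in absolute value, so $\|\nabla g\|\le\sqrt2$. Theorem 2 then holds with $\Lambda$ replaced by 1. We make no lower-bound claim for this reference law.

**Few latent coordinates.** Halve some modes so that there are $2^n$ of them, where $n=\lceil\log_2N\rceil$, and place them at the leaves of a binary tree. At level $l$, branch by comparing $Z_l$ with a threshold $t$ that gives the correct conditional probabilities.

Let $\Phi$ be the Gaussian distribution function. Put $E_l=\log(\Phi(t)/\Phi(Z_l))$ if $Z_l\le t$, and define $E_l$ symmetrically otherwise. Given the leaf, the $E_l$ are independent $\mathrm{Exp}(1)$ variables. Hence $g=n\min_lE_l$ is $\mathrm{Exp}(1)$, is independent of the leaf, and vanishes wherever the leaf changes. Inequality (4) below gives $\|\nabla g\|\le2n\sqrt{\Lambda+g}$. Theorem 2 thus holds with at most $kn$ selecting coordinates and $nB$ in place of $B$.

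## B Proof

Derivatives of locally Lipschitz maps are understood almost everywhere.

### B.1 Proposition 1

Let $\omega=\int_0^1|\nabla D(tX_1+(1-t)X_2)\cdot(X_1-X_2)|\,dt$. Both $|D(X_1)-D(X_2)|$ and $|D(Q_2)-D(X_1)|$ are at most $\omega$.

By independence, the first bound gives $\operatorname{Var}D(X_1)\le\mathbf E\omega^2/2$. The second then gives
$$\operatorname{Var}D(Q_2)\le(1+2^{-1/2})^2\,\mathbf E\omega^2\le3\,\mathbf E\omega^2.$$
The Cauchy–Schwarz inequality yields the first claim. For the second, use $\|X_1-X_2\|\le R$ and the fact that the law of $\alpha_1$ dominates $(1-r)\mathrm{Unif}(0,1)$. ∎

### B.2 Theorem 2

#### B.2.1 Key lemmas

**Lemma 1.** Let $N\ge2$, and let $\pi$ be a probability vector with entries at least $e^{-\Lambda}$. There are a Borel map $I:\mathbb R^N\to\{1,\dots,N\}$ and a locally Lipschitz $g:\mathbb R^N\to[0,\infty)$ such that:

- $I(Z)\sim\pi$ and $g(Z)\sim\mathrm{Exp}(1)$ are independent;
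- $I$ is locally constant on $\{g>0\}$;
- $\|\nabla g\|\le2\sqrt{\Lambda+g}$.

*Proof.* The function $\lambda\mapsto\mathbf E\max_i(Z_i+\lambda_i)-\sum_i\pi_i\lambda_i$ is differentiable and invariant under a common shift. It is at least $\pi_{\min}(\max\lambda-\min\lambda)$, so it has a minimizer. At the minimizer, $I=\arg\max_i(Z_i+\lambda_i)$ has law $\pi$.

Let $\tau$ be the difference between the two largest values of $Z_i+\lambda_i$, and put $L_i=\max_{l\ne i}(Z_l+\lambda_l)-\lambda_i$. For $t\ge0$, let
$$F_i(t)=P(I=i,\tau>t)=P(Z_i>L_i+t).$$
This function is smooth, positive, and strictly decreasing from $\pi_i$ to $0$. Define $g=\log(\pi_I/F_I(\tau))$. It vanishes at ties, is locally Lipschitz, and is $\mathrm{Exp}(1)$ given $I$.

For any event $A$, Jensen's inequality gives $\exp(s\mathbf E[Z_i\mid A])\le e^{s^2/2}/P(A)$. Optimizing over $s>0$,
$$\mathbf E[Z_i\mid A]\le\sqrt{2\log(1/P(A))}.\tag{4}$$
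Since $L_i$ is independent of $Z_i$, we have $-F_i'(t)=\mathbf E[Z_i;Z_i>L_i+t]$. Hence $-F_i'/F_i\le\sqrt{2\log(1/F_i)}$. Together with $\|\nabla\tau\|=\sqrt2$, this proves the gradient bound. ∎

**Lemma 2.** Let $U$ be a locally Lipschitz map from an open set into $\Sigma_k$. Let $I_1,\dots,I_k$ be mode labels such that $I_j$ is locally constant where $U_j>0$. Put $\alpha=\Pi(U/(1-r))$ and, with fresh latent blocks $z_j'$,
$$G^\circ(z,z_1',\dots,z_k')=\sum_j\alpha_j(z)\,G_{I_j(z)}(z_j').$$
Then $G^\circ$ is locally Lipschitz, and $\|\nabla G^\circ\|\le R+\sqrt kR\,\|\nabla U\|/(1-r)$.

*Proof.* We have $\alpha_j=(U_j/(1-r)-\vartheta)_+$ for some $\vartheta\ge0$, so $\alpha_j>0$ implies $U_j>0$. Along a segment, either $I_j$ is constant or $\alpha_j$ vanishes somewhere. Thus each $\alpha_j1\{I_j=i\}$ is locally Lipschitz, and so is $G^\circ$.

The derivative in the fresh blocks has norm at most $R$. The derivative in $z$ along a direction $v$ is $\sum_j(\nabla\alpha_j\cdot v)\,G_{I_j}(z_j')$. Its coefficients sum to zero, and its points lie in the support of $p_X$. Its norm is therefore at most $R\sqrt k\,\|\nabla\alpha\|\|v\|$. Finally, $\Pi$ is 1-Lipschitz. ∎

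#### B.2.2 Proof of (i)

Take $k$ independent copies $(I_j,g_j)$ of the pair in Lemma 1. Let $S=\sum_jg_j$ and $U=(g_1,\dots,g_k)/S$. Then $U$ is uniform on $\Sigma_k$, $S\sim\mathrm{Gamma}(k)$, and $U,S,I_1,\dots,I_k$ are independent. In particular, $P(S<s)\le s^k$.

Differentiation gives $dU=(dg-U\,dS)/S$, so
$$\|\nabla S\|\le2\sqrt{k\Lambda+S},\qquad\|\nabla U\|\le\frac{4\sqrt{k(\Lambda+S)}}S.\tag{5}$$
Apply Lemma 2 on $\{S>0\}$. The map $G^\circ$ has the law of $Q_k$, and
$$\|\nabla G^\circ\|\le\frac{CkR\sqrt\Lambda}{1-r}\max\{1,1/S\}.$$

Put $s=\epsilon^{1/k}$ and fix a point $x_*$ of the support. Let $\chi$ be $2S/s-1$ clipped to $[0,1]$, and define $G=x_*+\chi\,(G^\circ-x_*)$. Then $G=G^\circ$ outside $\{S<s\}$, an event of probability at most $\epsilon$, and $G$ is constant on $\{S\le s/2\}$.

On $\{s/2<S<s\}$, the derivative of $\chi$ contributes at most $CR\sqrt{k\Lambda}/S$. Therefore
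$$\|\nabla G\|\le B\max\{1,\min\{1/S,1/s\}\},$$
which proves both bounds. ∎

#### B.2.3 Proof of (ii)

Let $\kappa=k-1$, and order the modes so that $\pi_1=\pi_{\max}$. Take $\kappa$ independent copies $(I_j,g_j)$, and now put $S=g_1+\dots+g_\kappa$ and $V=(g_1,\dots,g_\kappa)/S$. Take one more independent pair $(I',g')$ for the weights $\pi_i/(1-\pi_1)$, $i\ge2$.

Let $F$ be the distribution function of $S$, and define $s$ by $F(s)=\pi_1$. On $\{S>s\}$, put $g''=\log\frac{1-\pi_1}{1-F(S)}$, which is conditionally $\mathrm{Exp}(1)$. Define
$$(I_k,\rho)=\begin{cases}\big(1,\ (F(S)/\pi_1)^{1/\kappa}\big),&S\le s,\\[2pt] \big(I',\ e^{-2\min\{g',g''\}/\kappa}\big),&S>s,\end{cases}\qquad U=(\rho V,\,1-\rho),$$
with $U=(0,\dots,0,1)$ when $S=0$.

*The law.* We have $I_k\sim\pi$, and $\rho^\kappa$ is uniform given any value of $I_k$. The pair $(I_k,\rho)$ is independent of $(V,I_1,\dots,I_\kappa)$. Hence $U$ is uniform on $\Sigma_k$ and independent of the i.i.d. labels $I_1,\dots,I_k$.

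*Continuity.* Both formulas give $\rho=1$ at $S=s$, and $\rho\to0$ as $S\to0$. So $U$ is continuous, and it is locally Lipschitz on $\{S>0\}$. For $j\le\kappa$, $U_j>0$ implies $g_j>0$. Also, $U_k>0$ implies either $S<s$, or $S>s$ and $g'>0$. In each case the corresponding label is locally constant.

*The derivative.* Put $K=\pi_1^{-1/\kappa}$ and $T=\max\{1,\min\{1/S,K\}\}$. The Gamma law satisfies
$$F(x)\le x^\kappa,\qquad xF'(x)\le\kappa F(x),\qquad F'(x)\le1-F(x)\le2^\kappa e^{-x/2}.$$
The first inequality gives $\rho/S\le K$ on both branches. Hence $\sqrt{\Lambda+S}\,\rho/S\le\sqrt{2\Lambda}\,T$. By (5) applied to $V$, we get $\rho\|\nabla V\|\le C\sqrt{k\Lambda}\,T$.

On $\{0<S<s\}$, the second inequality gives
$$\|\nabla\rho\|\le(\rho/S)\|\nabla S\|\le C\sqrt{k\Lambda}\,T.$$
On $\{S>s\}$, the last two inequalities give $\|\nabla g''\|\le\|\nabla S\|$ and $S\le2g''+2k$. Writing $u=\min\{g',g''\}$, we obtain
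$$\|\nabla\rho\|\le\frac C\kappa e^{-2u/\kappa}\sqrt{k\Lambda+u}\le C\sqrt\Lambda .$$

Thus $\|\nabla U\|\le C\sqrt{k\Lambda}\,T\le C\sqrt{k\Lambda}\,K$ on $\{S>0\}$. Since $U$ is continuous and constant on $\{S=0\}$, it is globally Lipschitz.

Lemma 2 now gives a generator with the law of $Q_k$ and $\|\nabla G\|\le BT$. Finally, $P(T>t)\le P(S<1/t)\le t^{-\kappa}$ for $t\ge1$. ∎

### B.3 Theorem 3

#### B.3.1 Labels on random simplices

Let $\mathcal E$ be a Euclidean space with its standard Gaussian measure. An *$m$-cochain* is a Borel function $f:\mathcal E^{m+1}\to\mathbb Z_2$, defined at every point. Its size $|f|$ is the probability that $f=1$ at $m+1$ independent Gaussian points. Size is subadditive.

Define the coboundary and the cone with apex $y\in\mathcal E$ by
$$\delta f(\zeta_0,\dots,\zeta_{m+1})=\sum_{l=0}^{m+1}f(\zeta_0,\dots,\widehat{\zeta_l},\dots,\zeta_{m+1}),\qquad \iota_yf=f(y,\cdot).$$
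For $m\ge1$, direct expansion and Fubini's theorem give
$$\delta\iota_yf=f+\iota_y\delta f,\qquad\mathbf E_y|\iota_yf|=|f|.\tag{6}$$

Fix an integer $n\ge1$. Cut $\Sigma_{m+1}$ by all hyperplanes on which a sum of consecutive coordinates is a multiple of $1/n$. This is the edgewise subdivision (Edelsbrunner and Grayson, 2000). It is a triangulation into $n^m$ small simplices, each coordinate varies by at most $1/n$ on each of them, and it induces the same construction on every face.

Let $\ell$ be a Borel map from $\mathcal E$ to a finite set of labels. Given $\zeta_0,\dots,\zeta_m\in\mathcal E$, assign to each vertex $\theta$ of the subdivision the label
$$\ell\Big(\sum_l\theta_l\zeta_l/\|\theta\|\Big).$$
For a set $\sigma$ of $m+1$ labels, let $c_\sigma(\zeta_0,\dots,\zeta_m)$ be the parity of the number of small $m$-simplices whose label set is $\sigma$. Writing $\sigma j=\sigma\cup\{j\}$, we have
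$$\delta c_\sigma=\sum_{j\notin\sigma}c_{\sigma j},\qquad\sum_ic_{\{i\}}=1.\tag{7}$$

The first identity is Sperner's count. A small $(m+1)$-simplex has exactly one facet labeled $\sigma$ if its label set is some $\sigma j$, and it has zero or two such facets otherwise. In the sum over all small simplices, interior facets are counted twice and boundary facets once.

**Lemma 3.** For every labeling and all $n,k\ge1$,
$$1\le\max_i\sum_{m=0}^{k-1}2^mm!\sum_{\sigma\ni i,\ \#\sigma=m+1}|c_\sigma|\ +\ 2^{k-2}(k+1)!\sum_{\#\sigma=k+1}|c_\sigma| .$$

*Proof.* Put $b_\sigma=0$ when $\#\sigma=k+1$. For $\#\sigma=k,k-1,\dots,1$ in turn, define
$$f_\sigma=c_\sigma+\sum_{j\notin\sigma}b_{\sigma j},\qquad\text{and, if }\#\sigma\ge2,\quad b_\sigma=\iota_{y_\sigma}f_\sigma .$$
Here $y_\sigma$ is chosen so that $|b_\sigma|\le2|f_\sigma|$ and $|\iota_{y_\sigma}\delta f_\sigma|\le2|\delta f_\sigma|$. Such a point exists by (6), because a nonnegative variable exceeds twice its mean with probability less than $1/2$.

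Iterating $|f_\sigma|\le|c_\sigma|+2\sum_j|f_{\sigma j}|$ gives
$$|f_{\{i\}}|\le\sum_{m=0}^{k-1}2^mm!\sum_{\sigma\ni i,\ \#\sigma=m+1}|c_\sigma| .\tag{8}$$

For $\#\sigma<k$, (6) and (7) give
$$\delta f_\sigma=\sum_{j\notin\sigma}\big(c_{\sigma j}+f_{\sigma j}+\iota_{y_{\sigma j}}\delta f_{\sigma j}\big)=\sum_{j\notin\sigma}\iota_{y_{\sigma j}}\delta f_{\sigma j}.$$
The second equality holds because $c_{\sigma j}+f_{\sigma j}=\sum_{j'}b_{\sigma jj'}$ and each unordered pair $\{j,j'\}$ occurs twice. Hence, for $1\le s<k$,
$$\sum_{\#\sigma=s}|\delta f_\sigma|\le2(s+1)\sum_{\#\sigma=s+1}|\delta f_\sigma|.$$
For $\#\sigma=k$ we have $\delta f_\sigma=\sum_jc_{\sigma j}$. Therefore
$$\sum_i|\delta f_{\{i\}}|\le2^{k-1}(k+1)!\sum_{\#\sigma=k+1}|c_\sigma| .\tag{9}$$

Each $b_{\{i,j\}}$ occurs twice in $\sum_if_{\{i\}}$, so this sum equals 1 and $\sum_i|f_{\{i\}}|\ge1$. A 0-cochain satisfies $|\delta f|=2|f|(1-|f|)$ by independence. It follows that
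$$\sum_i|\delta f_{\{i\}}|\ge2\big(1-\max_i|f_{\{i\}}|\big).$$
Combining this with (8) and (9) proves the lemma. ∎

#### B.3.2 Randomized labels

Let $\psi_0,\dots,\psi_N$ be Lipschitz functions on $\mathbb R^{d_Z}$, and put $J_\psi=1+\max_i\|\nabla\psi_i\|$. Take $\mathcal E=\mathbb R^{d_Z}\times\mathbb R^{N+1}$. Let $\ell(z,y)$ be the smallest index maximizing the score $\psi_i(z)+\Phi(y_i)$.

Call $i$ *active* at $z$ if $\psi_i(z)\ge\max_j\psi_j(z)-1$. This is a closed condition, and $\ell(z,y)$ is always active at $z$. In particular, $|c_{\{i\}}|\le P(i\text{ is active at }Z)$.

**Lemma 4.** If $\#\sigma=m+1\ge2$, then
$$\limsup_{n\to\infty}|c_\sigma|\le(Cm^{3/2})^m\,\mathbf E\big[J_\psi(Z)^m;\ \text{every }i\in\sigma\text{ is active at }Z\big].$$

*Proof.* Put $h=(m+1)/n$, and assume $h\le1$. Two vertices of a small simplex are within $\sqrt{m+1}/n$ of each other, and $\theta\mapsto\theta/\|\theta\|$ is $\sqrt{m+1}$-Lipschitz on $\Sigma_{m+1}$. The normalized vertices are thus within $h$ of each other.

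The joint law of the independent Gaussian points $(Z_l,Y_l)$, $0\le l\le m$, is invariant under orthogonal transformations in the index $l$. For one fixed small simplex, we may therefore assume that its vertices are labeled at points $\sum_lu_l(Z_l,Y_l)$ with $u$ in the cap
$$\mathcal C_h=\{u:\|u\|=1,\ \|u-e_0\|\le h\}.$$
On this cap, $1-h^2/2\le u_0\le1$. Since $\sup_x|x\Phi'(x)|<1/4$, it follows that $|\Phi(u_0y)-\Phi(y)|\le h^2$ for all $y$.

Consequently, on $\mathcal C_h$ each score indexed by $\sigma$ differs from its value at $e_0$ by at most
$$\omega_h=h^2+\max_{i\in\sigma}\Big\{\sup_{u\in\mathcal C_h}\Big|\psi_i\Big(\sum_lu_lZ_l\Big)-\psi_i(Z_0)\Big|+h\,\|(Y_{l,i})_{l=1}^m\|\Big\}.$$
Let $\mathcal A_h$ be the event that each $i\in\sigma$ is active at $\sum_lu_lZ_l$ for some $u\in\mathcal C_h$. Neither $\omega_h$ nor $\mathcal A_h$ depends on $Y_0$.

Suppose the small simplex has label set $\sigma$. Then $\mathcal A_h$ occurs, and the scores indexed by $\sigma$ at $e_0$ are pairwise within $2\omega_h$. The variables $\Phi(Y_{0,i})$ are independent uniforms. So, given everything except $Y_0$, the latter event has probability at most $(4\omega_h)^m$. Summing over the $n^m$ small simplices,
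$$|c_\sigma|\le(4(m+1))^m\,\mathbf E\big[(\omega_h/h)^m;\mathcal A_h\big].$$

As $h\downarrow0$, the events $\mathcal A_h$ decrease to the event that all of $\sigma$ is active at $Z_0$. Almost surely each $\psi_i$ is differentiable at $Z_0$, and then
$$\limsup_{h\to0}\frac{\omega_h}h\le\max_{i\in\sigma}\Big\{\|(\nabla\psi_i(Z_0)\cdot Z_l)_{l=1}^m\|+\|(Y_{l,i})_{l=1}^m\|\Big\}.$$
A standard Gaussian vector in $\mathbb R^m$ has $L^m$ norm at most $\sqrt{2m}$. Given $Z_0$, the $m$th moment of the right side is therefore at most $(m+1)(\sqrt{2m}\,J_\psi(Z_0))^m$.

Since the $\psi_i$ are Lipschitz, $\omega_h/h$ is dominated by a constant multiple of $1+\sum_l(\|Z_l\|+\|Y_l\|)$. The reverse Fatou lemma finishes the proof. ∎

#### B.3.3 Proof of Theorem 3

Take $\psi_0=3$ and $\psi_i=8(\phi_i-\phi_{(k+1)})_+$ for $i\ge1$. Then $J_\psi\le16J$. Let $\mathcal B=\{\phi_{(1)}-\phi_{(k+1)}\le1/2\}$.

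If $i\ge1$ is active, then $\psi_i\ge2$, so $\phi_i\ge\phi_{(k+1)}+1/4$. At most $k$ indices have this property. If $0$ is active, then $\max_i\psi_i\le4$, so $\mathcal B$ occurs. Hence at most $k+1$ labels are active at any point, and $k+1$ can be active only on $\mathcal B$.

Let $n\to\infty$ in Lemma 3 and apply Lemma 4. At any point, at most $\binom km$ active sets of size $m+1$ contain a given label, and $m!\binom km\le k^m$. At most one active set has size $k+1$, and $(k+1)!\le(2k)^k$. Using $\sum_{m<k}x^m\le(1+x)^{k-1}$, we obtain
$$1\le\max_{0\le i\le N}\mathbf E\big[(Ck^{5/2}J)^{k-1};\ i\text{ is active}\big]+\mathbf E\big[(Ck^{5/2}J)^k;\mathcal B\big].$$
The term with $i=0$ is absorbed into the last term by enlarging $C$. For $i\ge1$, activity implies $\phi_i\ge1/4$. This proves (3). ∎

### B.4 Theorem 1

#### B.4.1 Upper bound

Let $K\ge1$. If $0\le T\le K$ and $P(T>t)\le t^{-j}$ for $t\ge1$, then
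$$\mathbf ET^q\le1+q\int_1^Kt^{q-1-j}dt.$$
For integers $q$ and $j$, the right side is at most $1+q$ if $q<j$, at most $1+q\log K$ if $q=j$, and at most $(1+q)K^{q-j}$ if $q>j$.

Apply this to $T=\|\nabla G(Z)\|/B$. Theorem 2(i) gives $\|\nabla G(Z)\|_q\le2B\gamma_{k,q}(\epsilon)$. For $q\ge k\ge2$, Theorem 2(ii) gives $\|\nabla G(Z)\|_q\le2B\pi_{\max}^{-(1/(k-1)-1/q)}$. Both bounds also hold for $q=\infty$. Both generators have $d_{\rm TV}\le\epsilon$ and $d_{W_1}\le\epsilon R$.

#### B.4.2 Reduction of the lower bound to Theorem 3

Let $\operatorname{err}_k(G)\le\epsilon$. Write $\mathcal W$ for the probability vectors in $\mathbb R^N$ with at most $k$ nonzero entries, and $x(w)=\sum_iw_ix_i$. For $w,w'\in\mathcal W$, (A3) gives
$$w_i\ge1/k\ \text{ and }\ \|x(w)-x(w')\|\le4\Delta\quad\Longrightarrow\quad w_i'>0.\tag{10}$$
Let $A_i$ be the closed $\Delta$-neighborhood of $\{x(w):w\in\mathcal W,\ w_i\ge1/k\}$, and put
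$$\beta_i(x)=\big(1-\operatorname{dist}(x,A_i)/\Delta\big)_+,\qquad\phi_i=\beta_i\circ G .$$
If $\beta_i(x)>0$, then $x$ is within $2\Delta$ of some $x(w^i)$ with $w^i_i\ge1/k$. By (10), all such indices $i$ lie in the support of any one of these vectors. So at most $k$ of the $\beta_i$ are positive at a point, and $\phi_{(k+1)}=0$.

Consider a draw of $Q_k$ with mode labels $I_1,\dots,I_k$. It is within $\Delta$ of $x(w')$, where $w'_i=\sum_j\alpha_j1\{I_j=i\}$. In particular it lies in some $A_i$.

Under an optimal coupling, $\|G(Z)-Q_k\|\le\Delta/4$ except with probability at most $\eta=100k\epsilon$. When this inequality holds, $\phi_{(1)}\ge3/4$, and by (10), $\phi_i>0$ forces $i\in\{I_1,\dots,I_k\}$. Thus
$$P(\phi_{(1)}<3/4)\le\eta,\qquad P(\phi_i>0)\le a:=k\pi_{\max}+\eta\le101k\max\{\pi_{\max},\epsilon\}.\tag{11}$$

For signs $s\in\{\pm1\}^N$, let $D_s=(\Delta/k)\sum_is_i\beta_i$. At almost every point at most $k$ of the gradients $\nabla\beta_i$ are nonzero, so $D_s$ is 1-Lipschitz. Also $|D_s|\le\Delta$. For uniform signs, Jensen's inequality gives
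$$\max_i\|\nabla\phi_i\|^q\le\mathbf E_s\Big\|\sum_is_i\nabla\phi_i\Big\|^q.$$
Hence, including the limiting case $q=\infty$,
$$\|J\|_q\le1+\frac k\Delta\max_s\|\nabla(D_s\circ G)(Z)\|_q\le25k^2\Big(1+\frac{M_q(G)}R\Big).\tag{12}$$
It remains to show $\|J\|_q\ge ck^{-3}\Gamma$. This is trivial for $q<k$, since $J\ge1$.

#### B.4.3 The case $q>k$

Theorem 3, Hölder's inequality, and (11) give
$$1\le(\Theta\|J\|_q)^{k-1}a^{1-(k-1)/q}+(\Theta\|J\|_q)^k\eta^{1-k/q}.$$

Suppose $k=1$. If $\eta\le1/6$, then $a\le1/2$, so the second term is at least $1/2$, as required. If $\eta>1/6$, then $\Gamma\le600$.

Suppose $k\ge2$. One of the two terms is at least $1/2$, so
$$2\Theta\|J\|_q\ge\min\big\{a^{-(\frac1{k-1}-\frac1q)},\ \eta^{-(\frac1k-\frac1q)}\big\}\ge c\,\Gamma .$$
The last step uses (11), $(101k)^{1/(k-1)}\le202$, and $\epsilon\le1$.

#### B.4.4 The case $q=k\ge2$

If $e/\epsilon<(100ek)^2$, then $\Gamma\le C$ and there is nothing to prove. Otherwise $\log(1/\eta)\ge\frac12\log(e/\epsilon)$.

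Let $Z'$ be an independent copy of $Z$, and put $Z_t=Z\cos t+Z'\sin t$. For $0<h\le1$, define
$$\phi_i^h(Z)=\mathbf E[\phi_i(Z_h)\mid Z],\qquad J_h=1+\max_i\|\nabla\phi_i^h\|.$$
Differentiation and Gaussian integration by parts give
$$\nabla\phi_i^h(Z)=\cos h\ \mathbf E[\nabla\phi_i(Z_h)\mid Z]=\cot h\ \mathbf E[Z'\phi_i(Z_h)\mid Z].$$
Since $0\le\phi_i\le1$ and $\mathbf E\phi_i^h=\mathbf E\phi_i\le a$, we obtain
$$\|J_h\|_k\le\|J\|_k,\qquad J_h\le2/h,\qquad P(\phi_i^h\ge1/4)\le4a.\tag{13}$$

We next control the smoothing error at all scales at once. Let $\xi_t=\max_i|\nabla\phi_i(Z_t)\cdot\dot Z_t|$ and $\xi^*=\sup_{h>0}h^{-1}\int_0^h\xi_t\,dt$. The flow $(Z,Z')\mapsto(Z_t,\dot Z_t)$ preserves the Gaussian measure. The maximal ergodic theorem (Wiener, 1939) therefore gives $\|\xi^*\|_k\le\frac k{k-1}\|\xi_0\|_k$.

At most $k$ of the gradients $\nabla\phi_i$ are nonzero at almost every point, so $\mathbf E\xi_0^k\le k\cdot k^{k/2}\,\mathbf EJ^k$. Put $H=\mathbf E[\xi^*\mid Z]$. Integrating along $t\mapsto Z_t$ gives
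$$\max_i|\phi_i^h-\phi_i|\le hH,\qquad\|H\|_k\le4\sqrt k\,\|J\|_k .$$

If $\phi_{(1)}\ge3/4$ and $8hH<1$, then $\phi^h_{(1)}-\phi^h_{(k+1)}>1/2$. Apply Theorem 3 to the functions $\phi_i^h$, and use (13) and Hölder's inequality:
$$1\le(\Theta\|J\|_k)^{k-1}(4a)^{1/k}+(2\Theta)^kh^{-k}\big\{\eta+P(8H\ge1/h)\big\}.$$

Average this over $h\in[\eta^{1/k},1]$ against $dh/h$, a measure of total mass $k^{-1}\log(1/\eta)$. We have
$$\int_{\eta^{1/k}}^1\eta h^{-k}\frac{dh}h\le\frac1k,\qquad\int_0^\infty h^{-k}P(8H\ge1/h)\frac{dh}h=\frac{\mathbf E(8H)^k}k.$$
It follows that
$$1\le(\Theta\|J\|_k)^{k-1}(4a)^{1/k}+(2\Theta)^k\,\frac{1+(32\sqrt k\,\|J\|_k)^k}{\log(1/\eta)} .$$
One of the two terms is at least $1/2$, so
$$\|J\|_k\ge ck^{-3}\min\big\{a^{-\frac1{k(k-1)}},\ \log^{1/k}(e/\epsilon)\big\}.$$

Finally, $\frac1{k(k-1)}=\frac1{k-1}-\frac1k$, and $e^x\ge1+x$ gives
$$\epsilon^{-\frac1{k(k-1)}}\ge\tfrac12\log^{1/k}(e/\epsilon).\tag{14}$$
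Together with (11), this yields $\|J\|_k\ge ck^{-3}\Gamma$.

The lower bound has been proved for the smaller gradient norm and the weakest error, and the upper bound for the larger norm and all three errors. The variants in the statement follow. ∎

### B.5 Corollary 1

All entries follow from Theorem 1 with $q=2$, except the lower bound in the last row. For that bound, use the functions $\phi_i$ of SM B.4.2.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(\phi_i^2)\le2\mathbf E\|\nabla\phi_i\|^2$, where $\operatorname{Ent}(f)=\mathbf E[f\log(f/\mathbf Ef)]$. By Jensen's inequality and (11), $\operatorname{Ent}(\phi_i^2)\ge\log(1/a)\,\mathbf E\phi_i^2$. If $a\le1$, summing over $i$ gives
$$2k\,\mathbf EJ^2\ge\tfrac9{16}(1-\eta)\log(1/a).$$
Here $\eta\le a\le101k/N$. For $N\ge(101k)^2$ this gives $k\,\mathbf EJ^2\ge c\log N$, and (12) finishes the proof. For smaller $N$ the claim is trivial. ∎

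### B.6 Corollary 2

Put $\epsilon'=\epsilon/3$. A maximal $\epsilon'R$-separated subset of the support has $n\le(3/\epsilon')^{d_X}$ points. Move all mass to the nearest of these points. Then move every atom lighter than $\epsilon'/n$ to a heaviest atom, and list each remaining atom as three modes of equal weight.

The resulting law satisfies (A1-2) with $\Lambda\le\log(3n/\epsilon')\le Cd_X\log(1/\epsilon)$. It is within $2\epsilon'R$ of $p_X$ in $d_{W_1}$. Tempering does not increase $d_{W_1}$, as one sees by coupling each $X_j$ and sharing $\alpha$. Theorem 2(i) at accuracy $\epsilon'$, together with SM B.4.1, proves the upper bound.

For the converse, take $N=\lceil1/\epsilon\rceil$ equally weighted points as in (2). Then $\pi_{\max}\le\epsilon$, so $\Gamma\ge\gamma_{k,q}(\epsilon)/2$, using (14) when $q=k$. Theorem 1 gives the claim. ∎
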